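# ESTIMATING KRONECKER PRODUCT EXPANSIONS OF COVARIANCE MATRICES WHEN MOST VARIABLES ARE NEVER OBSERVED

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider a Gaussian array of $d=d_1d_2$ variables whose covariance matrix is a sum of $r$ Kronecker products, and in which the same entries are missing from one sample to the next. We show that the whole covariance matrix can be estimated even if almost none of the variables is ever measured. Beyond the Kronecker model, only a bound on its spectral norm is needed. For randomly placed sensors and $r\ge2$, we determine the minimax square error up to absolute constants, and attain it with a semidefinite program that does not use $r$. For square arrays, the number of variables that must be measured is of order $d^{3/4}\sqrt{r\log d}$, and no placement does better. For arbitrary missing patterns and fixed $r\ge3$, we give a combinatorial condition that is necessary and sufficient for the covariance to be determined up to vanishing error per variable.

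**Index Terms**— covariance matrices, Kronecker product, systematic missing data, minimax rate, sensor placement

## 1. INTRODUCTION

Gaps in multivariate data often persist. A sensor may never have been installed, or may stay out of service for a whole experiment. Standard covariance estimators for incomplete data rely on observing pairs of variables together [4, 15], and a persistent gap rules this out. The missing covariances must then come from structure. For Toeplitz matrices, it is known that $O(\sqrt d)$ well-placed sensors suffice [6].

Kronecker product (KP) expansions are a standard structure for data indexed by two factors, such as space and time. Tsiligkaridis and Hero [18] estimated them by permuted rank-penalized least squares (PRLS), with square error (SE) of order $r(d_1^2+d_2^2)/n$. A dimension-free version appears in [17]. Zamanighomi, Wang and Giannakis [19] extended PRLS to incomplete data, and a single KP with randomly missing entries is treated in [20]. The method of [19] divides each empirical covariance by the frequency with which its two variables were seen together. It therefore needs every pair to be seen, and it sets systematic patterns aside. Such patterns can indeed destroy identifiability, for instance when whole rows of the array are lost [10].

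Low-rank completion of the permuted matrix [3] is a natural alternative. Its usual guarantees [16], however, assume independently sampled entries and a matrix whose mass is evenly spread. Here the accessible entries form a principal submatrix, and common factors, such as banded ones, are far from evenly spread.

In this paper, we determine what systematic missing data cost. Let $d_1\le d_2$. Suppose that a random fraction $p$ of the variables is observed, and that this set is drawn only $K$ times during $n$ samples. For $r\ge2$ and under condition (5) below, the minimax SE over covariances of spectral norm at most one is, up to absolute constants,

$$
\psi:=\min\left\{d,\ \frac{r}{p^2}\left(\frac{d_2^2}{n}+\frac{d_2\log d}{K}\right)\right\}. \tag{1}
$$

A convex program attains this rate. Thus one fixed set of sensors ($K=1$) gives the complete-data rate with $np^2$ samples until $n$ reaches $d_2/\log d$, after which the error saturates. For square arrays, counting parameters suggests that $\sqrt{rd}$ sensors should suffice. We show that the true order is $d^{3/4}\sqrt{r\log d}$, even for the best placement. Finally, we characterize the patterns, random or not, that determine the covariance up to vanishing error per variable.

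*Notation:* Variables are indexed by cells $u=(i,j)$ and $v=(i',j')$ of $[d_1]\times[d_2]$, where $2\le d_1\le d_2$. The permutation operator $\mathcal P$ places $\mathbf X(u,v)$ in row $(i,i')$ and column $(j,j')$. Hence $\mathbf X$ is a sum of $r$ KPs exactly when $\operatorname{rank}\mathcal P(\mathbf X)\le r$. As in [19], $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_\infty$ are the Frobenius, nuclear and spectral norms, and $\circ$ is the Hadamard product. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2. SYSTEM MODEL

Let $\mathbf x_1,\dots,\mathbf x_n$ be independent $N(\mathbf 0,\mathbf\Sigma_0)$ vectors, where $\mathbf\Sigma_0$ belongs to

$$
\mathcal C_r:=\Big\{\mathbf\Sigma=\sum_{k=1}^r\mathbf A_k\otimes\mathbf B_k:\ \mathbf 0\preceq\mathbf\Sigma\preceq\mathbf I\Big\}. \tag{2}
$$

The factors have sizes $d_1\times d_1$ and $d_2\times d_2$. We observe $\mathbf z_t=\mathbf\Gamma_t\mathbf x_t$, where the diagonal 0–1 matrices $\mathbf\Gamma_t$ are known and do not depend on the data. Define

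$$
\mathbf W(u,v):=\frac1n\sum_{t=1}^n\mathbf\Gamma_t(u,u)\mathbf\Gamma_t(v,v),\qquad
\|\mathbf X\|_W^2:=\sum_{u,v}\mathbf W(u,v)\mathbf X(u,v)^2. \tag{3}
$$

The minimax SE of the pattern $\Gamma=(\mathbf\Gamma_t)_{t\le n}$ is

$$
\mathcal R(\Gamma):=\inf_{\hat{\mathbf\Sigma}}\sup_{\mathbf\Sigma_0\in\mathcal C_r}E\|\hat{\mathbf\Sigma}-\mathbf\Sigma_0\|_F^2. \tag{4}
$$

The pattern is fixed before the supremum is taken, so one placement must serve all covariances. We always have $\mathcal R(\Gamma)\le d$. For well-conditioned $\mathbf\Sigma_0$, an SE of $o(d)$ means that the relative error vanishes.

A *persistent pattern* is generated as follows. Split the samples into $K$ periods of equal length. In period $k$, observe the set $S_k=\{u:s^k_u=1\}$, where all $s^k_u$ are independent Bernoulli($p$) variables. For these patterns we assume

$$
\frac{\log d}{d_2}\le p\le\frac18,\qquad Kp^2\le\frac14\log d_2. \tag{5}
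$$

Up to a constant, the second condition describes the range in which $\mathbf W$ has zeros. Once $Kp^2\ge3\log d$, all pairs are seen with probability at least $1-1/d$, which is the setting of [19].

Our estimator uses one further norm. Let $\mu(\mathbf X)$ be the least $\xi$ for which there are vectors, of any common dimension, satisfying

$$
\mathbf X(u,v)=\langle\mathbf a_{ii'},\mathbf b_{jj'}\rangle,\qquad
\max_i\sum_{i'}\|\mathbf a_{ii'}\|^2\le\xi,\qquad
\max_j\sum_{j'}\|\mathbf b_{jj'}\|^2\le\xi. \tag{6}
$$

Rescaling and concatenating the vectors shows that $\mu$ is a norm. The constraints are linear in their Gram matrix, so $\mu$ has a semidefinite representation. It belongs to the family of local max norms of [9]. We propose

$$
\text{(P1)}\qquad
\hat{\mathbf\Sigma}\in\arg\min_{\mathbf 0\preceq\mathbf\Sigma\preceq\mathbf I}\
\frac1n\sum_{t=1}^n\|\mathbf z_t\mathbf z_t^T-\mathbf\Gamma_t\mathbf\Sigma\mathbf\Gamma_t\|_F^2
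+\gamma\|\mathcal P(\mathbf\Sigma)\|_*+\lambda\,\mu(\mathbf\Sigma)^2,
$$

where $\lambda:=d_2\log d/K$ throughout. This is a semidefinite program of polynomial size. Nuclear and max norms were combined for matrix completion in [7]. In (P1), the first penalty controls the sampling noise and the second controls the entries that are never seen.

Penalizing $\mu$ requires no extra assumption on $\mathbf\Sigma_0$, as the following use of the Kiefer–Wolfowitz argument [13] shows.

**Lemma 1.** *Every $\mathbf\Sigma\in\mathcal C_r$ satisfies $\mu(\mathbf\Sigma)\le\sqrt r$.*

*Proof.* Assume $\mathbf\Sigma\ne\mathbf0$. Write $\mathbf\Sigma(u,v)=\langle\mathbf a_{ii'},\mathbf b_{jj'}\rangle$, where the $\mathbf a_{ii'}$ span $\mathbb R^{r'}$ and $r'\le r$. Put

$$
\mathbf G_i=\sum_{i'}\mathbf a_{ii'}\mathbf a_{ii'}^T,\qquad \mathbf H_j=\sum_{j'}\mathbf b_{jj'}\mathbf b_{jj'}^T.
$$

Then $\operatorname{Tr}(\mathbf G_i\mathbf H_j)$ is the squared norm of row $(i,j)$ of $\mathbf\Sigma$, so it is at most one.

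Let $\mathbf G$ maximize $\log\det$ over the convex hull of the $\mathbf G_i$. Differentiating towards $\mathbf G_i$ gives $\operatorname{Tr}(\mathbf G^{-1}\mathbf G_i)\le r'$. Averaging gives $\operatorname{Tr}(\mathbf G\mathbf H_j)\le1$. The vectors $r^{-1/4}\mathbf G^{-1/2}\mathbf a_{ii'}$ and $r^{1/4}\mathbf G^{1/2}\mathbf b_{jj'}$ therefore satisfy (6) with $\xi=\sqrt r$. ∎

## 3. SPECTRAL NORM BOUND

We first bound the permuted noise

$$
\mathbf D_n:=\mathcal P\Big(\frac1n\sum_t\mathbf z_t\mathbf z_t^T-\mathbf W\circ\mathbf\Sigma_0\Big).
$$

The bounds in [18, 19] decay as $n^{-1/2}$ only for $n\ge d_1^2+d_2^2$, whereas we need $n$ below $d_2$. We use positivity of Gaussian trace moments, in the manner of Haagerup and Thorbjørnsen [11].

**Theorem 1.** *Fix a pattern in which every sample has at most $\kappa$ observed cells in each row and each column of the array. If $\mathbf0\preceq\mathbf\Sigma_0\preceq\mathbf I$, then for every $n\ge1$, with probability at least $1-d^{-2}$,*

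$$
\|\mathbf D_n\|_\infty\le C_1\frac{\kappa+\log d}{\sqrt n},
$$

*where $C_1$ is an absolute constant.*

*Proof.* Put $h=\lceil\log d\rceil$. Arrange $\mathbf z_t$ as a $d_1\times d_2$ matrix $\mathbf Z_t$, so that

$$
n\mathbf D_n=\sum_t\big(\mathbf Z_t\otimes\mathbf Z_t-E[\mathbf Z_t\otimes\mathbf Z_t]\big).
$$

Let $\mathbf Z_t'$ be independent copies. The matrices $\mathbf U_t=(\mathbf Z_t+\mathbf Z_t')/\sqrt2$ and $\mathbf V_t=(\mathbf Z_t-\mathbf Z_t')/\sqrt2$ are again independent copies of $\mathbf Z_t$, and

$$
\mathbf Z_t\otimes\mathbf Z_t-\mathbf Z_t'\otimes\mathbf Z_t'=\mathbf U_t\otimes\mathbf V_t+\mathbf V_t\otimes\mathbf U_t.
$$

Add to $\mathbf U_t$ and $\mathbf V_t$ independent centered Gaussian arrays with covariance $\mathbf\Gamma_t(\mathbf I-\mathbf\Sigma_0)\mathbf\Gamma_t$. The resulting matrices $\mathbf G_t,\mathbf G_t'$ have independent standard Gaussian entries on the observed cells and zeros elsewhere. Two applications of Jensen's inequality give

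$$
E\|n\mathbf D_n\|_\infty^{2h}\le2^{2h}E\|\mathbf Y\|_\infty^{2h},\qquad \mathbf Y:=\sum_t\mathbf G_t\otimes\mathbf G_t'.
$$

Suppose that a $d_1\times d_2$ matrix $\mathbf G$ has independent centered Gaussian entries, whose variances are at most one and sum to at most $\kappa$ along each row and column. By [1, Theorem 3.1], $E\|\mathbf G\|_\infty\le C(\sqrt\kappa+\sqrt{\log d})$. Gaussian concentration then gives $E\|\mathbf G\|_\infty^{2h}\le\rho^{2h}$, with $\rho=C\sqrt{\kappa+\log d}$. This applies to each $\mathbf G_t$ and to $n^{-1/2}\sum_t\mathbf G_t$.

For $\mathbf t\in[n]^{2h}$, let

$$
m(\mathbf t)=E\operatorname{Tr}(\mathbf G_{t_1}\mathbf G_{t_2}^T\cdots\mathbf G_{t_{2h-1}}\mathbf G_{t_{2h}}^T).
$$

Monomials in independent centered Gaussians have nonnegative means, so $m(\mathbf t)\ge0$. Hölder's inequality gives $m(\mathbf t)\le d_1\rho^{2h}$. The moment bound for $\sum_t\mathbf G_t$ gives $\sum_{\mathbf t}m(\mathbf t)\le d_1n^h\rho^{2h}$. Consequently,

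$$
E\|\mathbf Y\|_\infty^{2h}\le E\operatorname{Tr}(\mathbf Y\mathbf Y^T)^h=\sum_{\mathbf t}m(\mathbf t)^2\le d_1^2n^h\rho^{4h}.
$$

Since $d_1^2\le d\le e^h$, Markov's inequality completes the proof. ∎

## 4. FROBENIUS NORM BOUND

The next theorem is the main step. It shows that a symmetric matrix with small norm $\mu$ cannot hide much of its mass on the unobserved pairs.

**Theorem 2.** *With probability at least $1-d^{-2}$, a persistent pattern satisfies*

$$
p^2\|\mathbf\Delta\|_F^2\le C\big(\|\mathbf\Delta\|_W^2+\lambda\,\mu(\mathbf\Delta)^2\big) \tag{7}
$$

*simultaneously for all symmetric $\mathbf\Delta$.*

Call $F:[d_1]\times[d_2]\to\mathbb R$ a *unit Gram array* if $F(i,j)=\langle\mathbf f_i,\mathbf g_j\rangle$ for vectors of norm at most one. We will write the squared entries of $\mathbf\Delta$ as an average of squares of such arrays. Sampling bounds for these arrays are known with additional logarithmic factors [8]. The following lemma avoids that loss. It combines the log-determinant potential of Christiano [5] with sample compression [14] and a decomposition into level sets, as in [12].

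**Lemma 2.** *There are fixed sets $U_\omega\subseteq[d_1]\times[d_2]$, indexed by the nonempty words $\omega$ over an alphabet of size $2d+1$, with the following property. For every unit Gram array $F$ there are words $\omega_1,\omega_2,\dots$ such that*

$$
\frac{F^2}{36}\le\sum_{\ell\ge1}4^{-\ell}\mathbb 1_{U_{\omega_\ell}}\le\frac43F^2\quad\text{pointwise},\qquad
\sum_{\ell\ge1}4^{-\ell}|\omega_\ell|\le17d_2. \tag{8}
$$

*Proof.* Let $\mathcal E$ be the set of positive semidefinite matrices of order $d_1+d_2$ with diagonal entries at most one. For $\mathbf X\in\mathcal E$, write $\mathbf X[u]$ for entry $u$ of its upper right $d_1\times d_2$ block. Then $F=\mathbf Z[\cdot]$ for some $\mathbf Z\in\mathcal E$. By Hadamard's inequality, the strictly concave function $\Phi(\mathbf X)=\log\det(\mathbf I+\mathbf X)$ takes values in $[0,2d_2\log2]$ on $\mathcal E$.

Suppose that $\mathbf Y$ maximizes $\Phi$ over a closed convex set $\mathcal F\subseteq\mathcal E$. We claim that

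$$
\Phi(\mathbf Y)-\Phi(\mathbf X)\ge\tfrac18(\mathbf X[u]-\mathbf Y[u])^2\qquad\text{for all }\mathbf X\in\mathcal F\text{ and all }u. \tag{9}
$$

Put $\mathbf E=\mathbf X-\mathbf Y$ and $\mathbf M=\mathbf I+\mathbf Y+s\mathbf E$ for $s\in[0,1]$. The function $s\mapsto\log\det\mathbf M$ has nonpositive derivative at zero. Its second derivative is $-\|\mathbf M^{-1/2}\mathbf E\mathbf M^{-1/2}\|_F^2$. The columns of $\mathbf M^{1/2}$ have squared norm at most two, so

$$
|\mathbf E[u]|\le2\|\mathbf M^{-1/2}\mathbf E\mathbf M^{-1/2}\|_F.
$$

Integrating twice proves (9).

Now start from $\mathcal F=\mathcal E$, let $\mathbf Y$ always denote the current maximizer, and run stages $\ell=1,2,\dots$ as follows.

- While some cell has $|F(u)-\mathbf Y[u]|>2^{-\ell}$, record that cell and the sign $\epsilon$ of $F(u)-\mathbf Y[u]$. Intersect $\mathcal F$ with $\{\mathbf X:\epsilon(\mathbf X[u]-\mathbf Y[u])\ge2^{-\ell}\}$, and update $\mathbf Y$.
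- When no such cell remains, record an end-of-stage symbol.

The matrix $\mathbf Z$ always remains in $\mathcal F$. By (9), each update in stage $\ell$ lowers the maximum by at least $4^{-\ell}/8$. If stage $\ell$ makes $k_\ell$ updates, then

$$
\sum_\ell4^{-\ell}k_\ell\le16d_2\log2\le12d_2.
$$

Let $\omega_\ell$ be the whole record at the end of stage $\ell$. Its length is $\sum_{l\le\ell}(k_l+1)$, so

$$
\sum_\ell4^{-\ell}|\omega_\ell|=\frac43\sum_l4^{-l}(k_l+1)\le17d_2.
$$

The word $\omega_\ell$ determines $\ell$ and the current $\mathbf Y$ without reference to $F$. We may therefore define $U_{\omega_\ell}=\{u:|\mathbf Y[u]|>2\cdot2^{-\ell}\}$. Words that never arise in this way are assigned the empty set. By the stopping rule,

$$
\{|F|>3\cdot2^{-\ell}\}\subseteq U_{\omega_\ell}\subseteq\{|F|>2^{-\ell}\}.
$$

The second inclusion and a geometric sum give the pointwise upper bound in (8). If $F(u)\neq0$, the first $\ell$ with $2^{-\ell}<|F(u)|/3$ satisfies $2^{-\ell}\ge|F(u)|/6$. This gives the lower bound. ∎

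*Proof of Theorem 2.*

*Step 1: a fixed set and a fixed map.* Take arbitrary functions $\pi:[d_1]\to[d_1]$ and $\sigma:[d_2]\to[d_2]$, and put $\tau(i,j)=(\pi i,\sigma j)$. There are at most $d^{d_2}$ such maps $\tau$.

Consider the graph with edges $\{u,\tau u\}$ for $u\ne\tau u$. Each of its subgraphs has no more edges than vertices, and hence has a vertex of degree at most two. The graph therefore has a proper three-coloring.

Fix a set of cells $U$, and let $U'$ consist of its cells of one color that are not fixed by $\tau$. For $u\in U'$ we have $\tau u\notin U'$. Condition on the indicators outside $U'$ and use $Ee^{-s_u^k}\le e^{-p/2}$. This gives

$$
E\exp\Big(\sum_k\sum_{u\in U'}s^k_{\tau u}\big(\tfrac p2-s^k_u\big)\Big)\le1.
$$

Fixed points of $\tau$ contribute nonpositive terms. Hölder's inequality over the three colors gives the first bound below, and independence gives the second:

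$$
E\exp\Big(\frac13\sum_k\sum_{u\in U}s^k_{\tau u}\big(\tfrac p2-s^k_u\big)\Big)\le1,\qquad
E\exp\Big(\sum_k\sum_{u\in U}\big(\tfrac p2-s^k_u\big)\Big)\le1.
$$

*Step 2: all unit Gram arrays.* Put $x_\omega=|\omega|\log(4d+2)+(d_2+3)\log d$. Apply Markov's inequality and a union bound. Except with probability $2d^{d_2}\sum_\omega e^{-x_\omega}\le d^{-2}$, all $\tau$ and $\omega$ satisfy

$$
\frac p2\sum_{u\in U_\omega}\mathbf W(\tau u,\tau u)\le\sum_{u\in U_\omega}\mathbf W(u,\tau u)+\frac{3x_\omega}K,\qquad
\frac p2|U_\omega|\le\sum_{u\in U_\omega}\mathbf W(u,u)+\frac{x_\omega}K.
$$

Fix a pattern in this event. Given $F$, take $\omega=\omega_\ell$ from Lemma 2, multiply by $4^{-\ell}$, and sum over $\ell$. For every $\tau$ and every unit Gram array $F$, we obtain

$$
\begin{aligned}
p\sum_u\mathbf W(\tau u,\tau u)F(u)^2&\le96\sum_u\mathbf W(u,\tau u)F(u)^2+C\lambda,\\
p\sum_uF(u)^2&\le96\sum_u\mathbf W(u,u)F(u)^2+C\lambda.
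\end{aligned} \tag{10}
$$

*Step 3: averaging over maps.* By homogeneity, assume $\mu(\mathbf\Delta)=1$, and take a factorization (6). Choose row-stochastic matrices with $\alpha_{ii'}\ge\|\mathbf a_{ii'}\|^2$ and $\beta_{jj'}\ge\|\mathbf b_{jj'}\|^2$. Draw independent random functions $\pi,\sigma$ with $\mathbb P(\pi i=i')=\alpha_{ii'}$ and $\mathbb P(\sigma j=j')=\beta_{jj'}$. Then

$$
F(i,j)=\frac{\langle\mathbf a_{i,\pi i},\mathbf b_{j,\sigma j}\rangle}{\sqrt{\alpha_{i,\pi i}\,\beta_{j,\sigma j}}}
$$

is a unit Gram array. For every function $f$,

$$
E\sum_uf(u,\tau u)F(u)^2=\sum_{u,v}f(u,v)\mathbf\Delta(u,v)^2. \tag{11}
$$

Averaging (10) therefore gives

$$
\begin{aligned}
p\sum_{u,v}\mathbf W(v,v)\mathbf\Delta(u,v)^2&\le96\|\mathbf\Delta\|_W^2+C\lambda,\\
p\|\mathbf\Delta\|_F^2&\le96\sum_{u,v}\mathbf W(u,u)\mathbf\Delta(u,v)^2+C\lambda.
\end{aligned}
$$

The two double sums coincide because $\mathbf\Delta$ is symmetric. Combining the two inequalities proves (7). ∎

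## 5. SE BOUND

We now combine the two bounds.

**Theorem 3.** *Assume (5), and choose $\gamma=18C_1pd_2/\sqrt n$. With probability at least $1-2d^{-2}$, a persistent pattern has the following property. For every $r\ge1$ and every $\mathbf\Sigma_0\in\mathcal C_r$, any solution of (P1) satisfies*

$$
\|\hat{\mathbf\Sigma}-\mathbf\Sigma_0\|_F^2\le C\psi
$$

*with probability at least $1-d^{-2}$ over the samples, and also in expectation. In particular, $E\,\mathcal R(\Gamma)\le C\psi$.*

*Proof.* By (5), $K\le d^2$, so the $K$ masks have at most $d^3$ rows and columns in total. By Chernoff's bound, each contains more than $8pd_2$ observed cells with probability at most $e^{-6pd_2}\le d^{-6}$. Hence, with the stated probability, $\kappa\le8pd_2$ and (7) holds. Fix such a pattern. Theorem 1 gives $2\|\mathbf D_n\|_\infty\le\gamma$ with probability at least $1-d^{-2}$.

Put $\mathbf\Delta=\hat{\mathbf\Sigma}-\mathbf\Sigma_0$ and $\mathbf P_0=\mathcal P(\mathbf\Sigma_0)$. Comparing the objective at $\hat{\mathbf\Sigma}$ and at $\mathbf\Sigma_0$, and using Lemma 1, gives

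$$
\|\mathbf\Delta\|_W^2+\lambda\mu(\hat{\mathbf\Sigma})^2\le2\langle\mathbf D_n,\mathcal P(\mathbf\Delta)\rangle+\gamma\big(\|\mathbf P_0\|_*-\|\mathbf P_0+\mathcal P(\mathbf\Delta)\|_*\big)+\lambda r. \tag{12}
$$

We use the standard decomposition for the nuclear norm [16]. Write $\mathcal P(\mathbf\Delta)=\mathbf E_1+\mathbf E_2$, where $\mathbf E_2$ is obtained by projecting away from both the column space and the row space of $\mathbf P_0$. Then

$$
\operatorname{rank}\mathbf E_1\le2r,\qquad\|\mathbf E_1\|_F\le\|\mathbf\Delta\|_F,\qquad\|\mathbf P_0+\mathbf E_2\|_*=\|\mathbf P_0\|_*+\|\mathbf E_2\|_*.
$$

The right side of (12) is thus at most

$$
2\gamma\|\mathbf E_1\|_*+\lambda r\le2\gamma\sqrt{2r}\,\|\mathbf\Delta\|_F+\lambda r.
$$

Since $\mu(\mathbf\Delta)^2\le2\mu(\hat{\mathbf\Sigma})^2+2r$, inequality (7) yields

$$
p^2\|\mathbf\Delta\|_F^2\le C\gamma\sqrt r\,\|\mathbf\Delta\|_F+C\lambda r.
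$$

Hence $\|\mathbf\Delta\|_F^2\le Cr(\gamma^2/p^4+\lambda/p^2)$. We also always have $\|\mathbf\Delta\|_F^2\le d$, which proves the bound. The exceptional events add only $O(1/d)$ to the expectations, while $\psi\ge1$ by (5). ∎

## 6. LOWER BOUNDS

Both terms in (1) are necessary, including the logarithm. The second comes from pairing up rows, and pairing up columns, so that no two paired cells are ever observed together. This resembles the packing of two graphs, for which a logarithmic threshold is known in the random case [2]. Our constructions use only symmetric factors.

**Theorem 4.** *Let $r\ge2$.*

*(a) Under (5), a persistent pattern satisfies $E\,\mathcal R(\Gamma)\ge c\psi$.*

*(b) Let $0<p\le1/8$. Let $S$ be any set of at most $pd$ cells, and suppose that every sample is observed on $S$. Then*

$$
\mathcal R(\Gamma)\ge c\min\left\{d,\ \frac r{p^2}\left(\frac{d_2^2}n+d_2\log\frac1p\right)\right\}.
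$$

The column pairings are supplied by a second-moment argument.

**Lemma 3.** *Let $w$ be a random nonnegative $m\times m$ array whose entries have mean one. Suppose that each row average and each column average has second moment at most $\beta$. Then the size $b$ of a largest matching in the support of $w$ satisfies $Eb\ge m/(2\beta)$.*

*Proof.* By König's theorem, $b$ rows and columns cover the support. Let $R_1,\dots,R_{2m}$ be all the row and column averages. Then $m^{-1}\sum w\le\sqrt b\,(\sum_lR_l^2)^{1/2}$. Taking expectations and applying Cauchy–Schwarz gives $m\le\sqrt{2m\beta\,Eb}$. ∎

*Proof of Theorem 4.*

*Step 1: the perturbations.* Take $L\le r-1$ groups of row pairs, with all rows distinct. Let group $g$ contain $a_g$ pairs, and let $\mathbf A_g$ be the adjacency matrix of these pairs. Take disjoint column sets $J_1,J_2$ of size $m$, and matrices $\mathbf B_g$ supported on $J_1\times J_2$. Put

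$$
\mathbf T=\sum_{g=1}^L\mathbf A_g\otimes(\mathbf B_g+\mathbf B_g^T). \tag{13}
$$

Then $\|\mathbf T\|_\infty\le\max_g\|\mathbf B_g\|_\infty$ and $\|\mathbf T\|_F^2=4\sum_ga_g\|\mathbf B_g\|_F^2$.

Say that a row pair $\{i,i'\}$ *conflicts* with $(j,j')\in J_1\times J_2$ if some sample observes both $(i,j)$ and $(i',j')$, or both $(i',j)$ and $(i,j')$. Suppose that each $\mathbf B_g$ is the 0–1 matrix of a matching of size $b_g$ that has no conflict with group $g$. The matrices $(\mathbf I\pm\mathbf T)/2$ then lie in $\mathcal C_r$ and give the data the same law. Thus

$$
\mathcal R(\Gamma)\ge\tfrac14\|\mathbf T\|_F^2=\sum_ga_gb_g. \tag{14}
$$

Given integers $H,a^*\ge1$, we will use $L$ groups of $a$ pairs, where

$$
L=\min(r-1,H),\qquad a=\min(a^*,\lfloor H/L\rfloor). \tag{15}
$$

These choices ensure that $c\min(ra^*,H)\le La\le H$.

*Step 2: random placement.* Take $m=\lfloor d_2/2\rfloor$, $H=\lfloor d_1/2\rfloor$ and $a^*=\lfloor\log d_2/(4Kp^2)\rfloor\ge1$. Fix the row pairs and $J_1,J_2$ before the pattern is drawn. Put $\phi^k_u=(s^k_u-p)/(1-p)$, and for one group define

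$$
w(j,j')=\prod_{k=1}^K\prod_{\{i,i'\}}(1-\phi^k_{ij}\phi^k_{i'j'})(1-\phi^k_{i'j}\phi^k_{ij'}).
$$

This array is nonnegative, has entries of mean one, and vanishes wherever there is a conflict. Independence gives $E[w(j,j')w(j,j'')]=1$ for $j'\ne j''$, and

$$
Ew(j,j')^2=\Big(1+\frac{p^2}{(1-p)^2}\Big)^{2Ka}\le e^{4Kp^2a}\le d_2\le3m.
$$

The same computation applies with $J_1$ and $J_2$ exchanged. Lemma 3, with $\beta=4$, gives $Eb_g\ge m/8$. By (14) and (15),

$$
E\,\mathcal R(\Gamma)\ge c\min\{d,\ rd_2\log d/(Kp^2)\}. \tag{16}
$$

*Step 3: arbitrary placement.* In the setting of (b), we claim that

$$
\mathcal R(\Gamma)\ge c\min\{d,\ rd_2\log(1/p)/p^2\}. \tag{17}
$$

Suppose first that $d_1<4320$. Some row has at least $d_2/2$ unobserved cells. Their diagonal indicator $\mathbf T$ is a single KP, and comparing $(\mathbf I\pm\mathbf T)/2$ gives $\mathcal R(\Gamma)\ge d_2/8\ge cd$.

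Otherwise put $q=4p$, $H=\lfloor d_1/4320\rfloor$ and $a^*=\lceil\log(1/q)/(8q^2)\rceil$. More than half of the rows contain at most $2pd_2$ cells of $S$. Let $I$ be the set of these rows. Likewise, more than half of the columns contain at most $2pd_1$ cells of $S$. Choose $J_1,J_2$ among them, with $m\ge d_2/6$. Within $I\times J_1$ and $I\times J_2$, every column has density at most $q$ and every row has density at most $3q$.

Draw all $2La$ rows independently and uniformly from $I$, allowing repetitions for the moment. Let $\mathcal A_{jj'}$ be the event that one random row pair conflicts with $(j,j')$. Its probability is at most $2q^2\le1/2$. For one group, put

$$
w(j,j')=\frac{\mathbb 1\{\text{no pair of the group conflicts with }(j,j')\}}{(1-\mathbb P(\mathcal A_{jj'}))^a}.
$$

Fix $j$. Write $x=\mathbb P(\mathcal A_{jj'})$, $y=\mathbb P(\mathcal A_{jj''})$ and $z=\mathbb P(\mathcal A_{jj'}\cap\mathcal A_{jj''})$. Since $0\le z\le2q^2$, convexity gives

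$$
E[w(j,j')w(j,j'')]=\Big(1+\frac{z-xy}{(1-x)(1-y)}\Big)^a\le e^{4az}\le1+\frac z{2q^2}e^{8aq^2}.
$$

A given pair $\{i,i'\}$ conflicts with $(j,j')$ for a fraction at most $3q(\mathbb 1_S(i,j)+\mathbb 1_S(i',j))$ of the $j'\in J_2$. The average of $z$ over $j',j''$ is the mean square of this fraction, and so is at most $36q^3$. Each row average of $w$ therefore has second moment at most

$$
1+18qe^{8aq^2}\le1+18e^2<135.
$$

The same holds for the column averages, so Lemma 3 gives $Eb_g\ge m/270$.

Now discard every pair containing a row that was drawn more than once. This creates no conflicts. Each pair is discarded with probability at most $4La/|I|\le1/540$. Since $b_g\le m$,

$$
E\sum_ga_gb_g\ge Lam\Big(\frac1{270}-\frac1{540}\Big).
$$

Some draw attains this value. As $\log(1/q)\ge\frac13\log(1/p)$, (14) and (15) give (17).

*Step 4: the sampling term.* If $r\ge d_1$ or $d_2<16$, then (16) and (17) already give $cd$. Assume that neither holds. Let $S(t)$ be the set observed at time $t$, and suppose that

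$$
\frac1n\sum_t|S(t)|^2\le4p^2d^2.
$$

This holds in (b). In (a), it holds with probability at least $1/2$ by Markov's inequality. It remains to show that $\mathcal R(\Gamma)\ge c\min\{d,rd_2^2/(np^2)\}$.

Take $m=\lfloor d_2/2\rfloor$, and $H=a^*=\lfloor d_1/2\rfloor$ in (15). Let $\deg_t(i)$ count the cells of $S(t)$ in row $i$. Averaging over all choices of distinct rows shows that the pairs can be chosen with

$$
\sum_t\sum_{\{i,i'\}}\deg_t(i)\deg_t(i')\le La\sum_t\frac{|S(t)|^2}{d_1(d_1-1)}\le8La\,np^2d_2^2.
$$

Fill the blocks $\mathbf B_g$ in (13) with signs. There are $M=Lm^2\ge64$ signs in total. A random $m\times m$ sign matrix has spectral norm above $C\sqrt m$ with probability at most $e^{-m}$. Since $L\le m$, at least half of all choices satisfy $\|\mathbf T\|_\infty\le C\sqrt m$. A Hamming ball of radius $M/4$ has relative size at most $e^{-M/8}$. We can therefore select at least $e^{M/10}$ such choices with mutual Hamming distances at least $M/4$.

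For these choices, put $\mathbf\Sigma=(\mathbf I+\theta\mathbf T)/2$ with $\theta^2=c\min\{1/m,1/(anp^2)\}$. For small $c$ we have $\|\theta\mathbf T\|_\infty\le1/2$, so $\mathbf\Sigma\in\mathcal C_r$. The Kullback–Leibler divergence of the data law under $\mathbf\Sigma$ from that under $\mathbf I/2$ is at most

$$
\frac{\theta^2}2\sum_t\|\mathbf\Gamma_t\mathbf T\mathbf\Gamma_t\|_F^2\le8\theta^2La\,np^2d_2^2\le\frac M{40}.
$$

Distinct choices are at squared Frobenius distance at least $\theta^2aM$. Fano's inequality gives

$$
\mathcal R(\Gamma)\ge c\theta^2aM\ge c\min\{Lam,\ Lm^2/(np^2)\}.
$$

Finally, $La\ge d_1/6$ and $L\ge r/3$, which completes the proof. ∎

Theorems 3 and 4(a) establish the rate (1). By Theorem 4(b), random placement is optimal among all fixed placements whenever $p\le d^{-\eta}$, up to a factor depending only on $\eta>0$. This determines the number of sensors.

**Corollary 1.** *Let $d_1=d_2$ be sufficiently large, $r\ge2$, $0<\delta\le c$ and $r/\delta\le d^{1/3}$. The smallest fixed set of observed variables that allows $\mathcal R(\Gamma)\le\delta d$ for some $n$ has size of order*

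$$
d^{3/4}\sqrt{\frac{r\log d}{\delta}}.
$$

*With a set of this order, (P1) reaches that accuracy as soon as $n\ge\sqrt d/\log d$.*

*Proof.* Put $K=1$ and $p^2=Ar\log d/(\delta\sqrt d)$ for a constant $A$. For large $d$, condition (5) holds and $\log(1/p)\ge(\log d)/20$.

If $n\ge\sqrt d/\log d$, then $\psi\le2\delta d/A$. For large $A$, Theorem 3 gives the required accuracy, and the random set has at most $2pd$ cells with high probability. For small $A$, Theorem 4(b) gives $\mathcal R(\Gamma)>\delta d$ for every $n$ and every set of at most $pd$ cells. ∎

## 7. ARBITRARY MISSING PATTERNS

For bounded $r$, unobserved pairings are the only obstruction, whatever the pattern. Two covariances give the data the same law exactly when they agree on the support of $\mathbf W$. The ambiguity that remains however often the pattern is repeated is therefore

$$
\Lambda_r:=\max\{\|\mathbf\Sigma-\mathbf\Sigma'\|_F^2:\ \mathbf\Sigma,\mathbf\Sigma'\in\mathcal C_r,\ \mathbf W\circ\mathbf\Sigma=\mathbf W\circ\mathbf\Sigma'\}.
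$$

A partial permutation matrix is a 0–1 matrix with at most one nonzero entry in each row and column. Let $\nu$ be the largest number of ones in $\mathbf A\otimes\mathbf B$, over partial permutation matrices $\mathbf A,\mathbf B$ with $\mathbf W\circ(\mathbf A\otimes\mathbf B)=\mathbf0$.

**Theorem 5.** *For every pattern and every $r\ge3$,*

$$
\frac\nu2\le\Lambda_r\le Cr^2d\,(\nu/d)^{1/(2r+1)}.
$$

*In particular, for fixed $r$, $\Lambda_r=o(d)$ if and only if $\nu=o(d)$.*

*Proof.* For the lower bound, take a maximizing $\mathbf T=\mathbf A\otimes\mathbf B$ and compare $\mathbf I/2\pm(\mathbf T+\mathbf T^T)/4$.

For the upper bound, let $\mathbf\Delta=\mathbf\Sigma-\mathbf\Sigma'$ and $R=2r$. Then $\|\mathbf\Delta\|_\infty\le1$. Write $\mathbf\Delta=\sum_k\mathbf A_k\otimes\mathbf B_k$ with at most $R$ terms, where the $\mathbf A_k$ form an Auerbach basis of their span for the spectral norm. This means that they and their coordinate functionals have norm one.

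By the Hahn–Banach theorem and the singular value decomposition, each coordinate functional is an average of maps $\mathbf A\mapsto\mathbf x^T\mathbf A\mathbf y$ with unit vectors $\mathbf x,\mathbf y$. Each $\mathbf B_k$ is thus an average of matrices $(\mathbf x\otimes\mathbf I)^T\mathbf\Delta(\mathbf y\otimes\mathbf I)$, and so $\|\mathbf B_k\|_\infty\le1$.

Factor $\mathbf\Delta/R$ using $\mathbf a_{ii'}=(\mathbf A_k(i,i'))_k/\sqrt R$ and $\mathbf b_{jj'}=(\mathbf B_k(j,j'))_k/\sqrt R$. Their squared norms form doubly substochastic matrices. In Step 3 of the proof of Theorem 2, we may therefore take $\alpha$ and $\beta$ doubly stochastic. By Birkhoff's theorem, $\pi$ and $\sigma$ may be taken to be random permutations. Identity (11) gives

$$
\|\mathbf\Delta\|_F^2=R^2E\sum_uF(u)^2.
$$

Moreover, $F(u)=0$ whenever $\mathbf W(u,\tau u)>0$.

For $\theta\le1$, cover the unit ball of $\mathbb R^R$ by at most $(3/\theta)^R$ balls of radius $\theta$. Grouping the vectors that define $F$ by ball splits the array into at most $(3/\theta)^{2R}$ rectangles. On each of them, $F$ varies by at most $4\theta$. If $F$ has a zero in a rectangle, then $|F|\le4\theta$ there. Otherwise $\mathbf W(u,\tau u)=0$ throughout the rectangle, so it has at most $\nu$ cells. Hence

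$$
\sum_uF(u)^2\le16\theta^2d+(3/\theta)^{2R}\nu.
$$

Take $\theta=3(\nu/d)^{1/(2R+2)}$, or let $\theta\to0$ if $\nu=0$. If this choice exceeds one, the bound follows from $\Lambda_r\le d$. ∎

The requirement in [19] that every pair be seen is the case $\nu=0$. Theorem 5 also shows why some regular placements fail. A coarse subgrid, or a few complete rows and columns, leaves an unobserved rectangle of order $d$ cells, and then $\nu$ is of order $d$.

## 8. CONCLUSIONS

A KP expansion can be estimated from a vanishing fraction of its variables, without any incoherence assumption. We determined the minimax SE for persistent random patterns and attained it with a convex extension of PRLS. On square arrays, of order $d^{3/4}\sqrt{r\log d}$ fixed sensors are necessary and sufficient. For arbitrary patterns and fixed $r\ge3$, the remaining ambiguity is $o(d)$ exactly when the largest unobserved product of two matchings has $o(d)$ entries.

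Our lower bounds require $r\ge2$, and all results assume that the pattern does not depend on the data. The optimal placements are random, and we do not know an explicit construction.
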